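\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\qrel}{\mathcal{Q}_{\mathrm{rel}}}
\newcommand{\qabs}{\mathcal{Q}_{\mathrm{abs}}}
\newcommand{\xup}{\overline{x}_{\mathrm{upper}}}
\newcommand{\xlo}{\overline{x}_{\mathrm{lower}}}
\newcommand{\xhat}{\hat{x}_{\mathrm{upper}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{A short proof of the extremal bounds\\ for Gaussian trace estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
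{\bf Abstract}: Hallman proved that, among symmetric matrices with a given Frobenius norm and a bound on the 2-norm, the tails of the Gaussian trace estimator are monotone under an indefinite version of majorization. We give a short, self-contained proof with the same hypotheses and the same tail region. After the eigenvalues are sorted by signed value, the ordering becomes one list of partial sum inequalities, and the theorem follows from summation and integration by parts. No chain of two-coordinate moves, case analysis, or Laplace transform is needed. The same argument proves the companion theorem for positive semidefinite matrices.
\end{quote}

\section{Introduction}

The trace of a real symmetric matrix $\mat{A}$ can be approximated from its products with $m$ independent standard Gaussian vectors $\mat{z}_1,\ldots,\mat{z}_m$, by means of the {\em Gaussian trace estimator}
\[
\tr_m^G(\mat{A}) := \frac1m\sum_{j=1}^m \mat{z}_j^T\mat{A}\mat{z}_j .
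\]
Cortinovis and Kressner \cite[Thm.~1]{CK} control its error through two norms of $\mat{A}$: for every $\varepsilon>0$,
\[
\Pr\left(|\tr_m^G(\mat{A})-\tr(\mat{A})|\ge\varepsilon\right)
\le 2\exp\left(-\frac{m\varepsilon^2}{4\|\mat{A}\|_F^2+4\varepsilon\|\mat{A}\|_2}\right).
\]
Hallman \cite{H} asked which matrices are the worst ones when these two norms are given. His answer is a majorization theorem, stated below as Theorem~\ref{thm:abs}. The purpose of this paper is to prove that theorem more simply.

\subsection{Extremal bounds}

The theorem compares two spectra $\bmu\preceq_F\bl$ under a partial ordering that treats positive and negative eigenvalues separately. It says that $\bl$ gives the heavier upper tail and $\bmu$ the heavier lower tail, beyond a threshold shared by the whole family of matrices.

The proof in \cite{H} has a combinatorial part and an analytic part. We replace both.
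\begin{itemize}
\item In \cite{H}, $\bmu$ is joined to $\bl$ by a finite chain of two-coordinate moves of three kinds. An iterative procedure based on ``leading slack indices'' first shifts weight from negative to positive entries, and the classical transfer lemma for majorization is then applied to each sign. We observe that sorting by signed value merges the two halves of the ordering (Lemma~\ref{lem:sort}). All coordinates can then move at once along one explicit path, and neither the procedure nor the transfer lemma is needed.
\item In \cite{H}, the effect of a move is found by differentiating a two-sided Laplace transform and inverting it. We differentiate the expectation of a smooth test function, using two elementary identities (Lemma~\ref{lem:gamma}). There is no inversion to justify.
\end{itemize}

\subsection{Related work}

Tail comparisons for Gamma sums under majorization go back to Bock, Diaconis, Huffer, and Perlman \cite{BDHP}. Sz\'ekely and Bakirov \cite{SB} and Roosta-Khorasani and Sz\'ekely \cite{RS} obtain such comparisons for nonnegative weights by studying the mode of the sum after two exponential variables are added. Yu \cite{Yu} uses the same device, at times moving several positive weights together, to settle the unique crossing conjecture.

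The closest work is \cite{H}, which contains the only earlier proof of Theorem~\ref{thm:abs} that we know of. From it we keep the idea of interpolating squared weights, used there for two weights at a time, and the use of convexity of the perturbed densities to fix a sign.

Our tools are classical. Identity \eqref{eq:exp} appears in \cite[Appendix A.1]{RS}, for densities and nonnegative coefficients, where it is derived by Laplace transform. Identity \eqref{eq:bias} is the size-bias property of the Gamma law, familiar from Stein's method. Summation by parts along a sorted path is a standard way to prove Schur-convexity (see \cite[Ch.~3]{MOA} for the general theory), and the derivative computation is modeled on Gaussian interpolation. Our contribution is to show that the indefinite ordering fits this scheme directly.

\section{Majorization}

We identify vectors that differ by a permutation or by zero entries. For nonnegative vectors, $\bmu\preceq_w\bl$ means that, for each $k$, the sum of the $k$ largest entries of $\bmu$ is at most the corresponding sum for $\bl$. If the totals also agree, we write $\bmu\preceq\bl$.

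Such inequalities will be used only through summation by parts. If $d_1,\ldots,d_n$ have partial sums $S_k$ and $S_n=0$, then
\begin{equation}\label{eq:abel}
\sum_{i=1}^n d_ic_i=\sum_{k=1}^{n-1}S_k\,(c_k-c_{k+1}).
\end{equation}

\subsection{Indefinite majorization}

Write $\bl^+=\max(\bl,\mathbf{0})$ and $\bl^-=\min(\bl,\mathbf{0})$. These operations, and the squares below, act entrywise.

\begin{definition}[\cite{H}, Def.~5]\label{def:F}
For real vectors, $\bmu\preceq_F\bl$ means that
\[
(\bmu^+)^2\preceq_w(\bl^+)^2,\qquad
(\bl^-)^2\preceq_w(\bmu^-)^2,\qquad
\sum_i\mu_i^2=\sum_i\lambda_i^2 .
\]
\end{definition}

The first two conditions point in opposite directions, but they are also read from opposite ends of the spectrum. The third condition lets us read both from the top. (The lemmas and theorems are proved in Appendix~\ref{sec:proofs}.)

\begin{lemma}\label{lem:sort}
If $\bmu\preceq_F\bl$, the two vectors can be written with a common length $n$ and in nonincreasing order, so that $\mu_i\lambda_i\ge0$ and $(\mu_i,\lambda_i)\ne(0,0)$ for each $i$, and
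\[
S_k:=\sum_{i=1}^k(\lambda_i^2-\mu_i^2)\ge0\quad(1\le k<n),\qquad S_n=0 .
\]
\end{lemma}

\section{Gamma random variables}

Fix a shape $\alpha>0$ and a rate $\beta>0$. Throughout, $X_1,X_2,\ldots\sim Gamma(\alpha,\beta)$ and $\psi,\psi'\sim Gamma(1,\beta)$ are mutually independent. For a real vector $\bnu$ of any finite length, put
\[
Q_{\bnu}:=\sum_i\nu_iX_i,\qquad Y_{\bnu}:=Q_{\bnu}-\E Q_{\bnu}.
\]
If $\bnu$ lists the eigenvalues of $\mat{A}$ and $\alpha=\beta=m/2$, then diagonalizing $\mat{A}$ shows that $Q_{\bnu}$ is distributed as $\tr_m^G(\mat{A})$.

\subsection{Basic properties}

Dividing the weights by $\beta$ and multiplying $X_i,\psi,\psi'$ by $\beta$ changes none of the weighted sums in this paper. In the next lemma and in the appendix we may therefore take $\beta=1$.

\begin{lemma}\label{lem:gamma}
Let $\beta=1$, and let $g\in C^1(\mathbb{R})$ be bounded with bounded derivative. For $Z=Q_{\bnu}$ or $Z=Y_{\bnu}$, and all real $a,b$,
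\begin{align}
\E[X_i\,g(Z)]&=\alpha\,\E g(Z+\nu_i\psi),\label{eq:bias}\\
\E g(Z+a\psi)-\E g(Z+b\psi)&=(a-b)\,\E g'(Z+a\psi+b\psi').\label{eq:exp}
\end{align}
\end{lemma}

\subsection{The distribution families}

We describe the two families of \cite{H} by their weight vectors:
\begin{align*}
\qrel(r)&:=\{\bnu\ge\mathbf{0}:\ \max\nolimits_i\nu_i/\beta\le 1/r,\ \ \E Q_{\bnu}=1\}, && r\ge\alpha,\\
\qabs(\ell,\phi)&:=\{\bnu:\ \max\nolimits_i|\nu_i|/\beta\le\ell,\ \ \var Q_{\bnu}=\phi^2\}, && 0<\ell\le\phi/\sqrt{\alpha}.
\end{align*}
The scalars $r$ and $\ell$ are called $\mu$ and $\lambda$ in \cite{H}. In matrix terms, both families bound the 2-norm. The first fixes the trace and the second fixes the Frobenius norm.

\section{Majorization theorems}

\subsection{Relative error}

The theorem for nonnegative weights is stated in this form by Hallman, who attributes its substance to \cite{RS}.

\begin{theorem}[\cite{H}, Thm.~2]\label{thm:rel}
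Let $\xlo$ and $\xup$ be the infimum and supremum of the modes of the densities of
\begin{equation}\label{eq:famrel}
Q_{\bnu}+\nu_j\psi+\nu_k\psi',\qquad \bnu\in\qrel(r),\ j\ne k.
\end{equation}
If $\bmu,\bl\in\qrel(r)$ and $\bmu\preceq\bl$, then
\begin{align*}
\Pr(Q_{\bmu}\le x)&\ge\Pr(Q_{\bl}\le x)\quad\text{for all }x\ge\xup,\\
\Pr(Q_{\bmu}\le x)&\le\Pr(Q_{\bl}\le x)\quad\text{for all }x\le\xlo.
\end{align*}
\end{theorem}

\subsection{Absolute error}

The main theorem allows weights of either sign.

\begin{theorem}[\cite{H}, Thm.~4]\label{thm:abs}
Let $\xhat$ be the supremum of the inflection points of the densities of
\begin{equation}\label{eq:famabs}
Y_{\bnu}+\nu_j\psi+\nu_k\psi',\qquad \bnu\in\qabs(\ell,\phi),\ j\ne k.
\end{equation}
If $\bmu,\bl\in\qabs(\ell,\phi)$ and $\bmu\preceq_F\bl$, then
\[
\Pr(Y_{\bmu}\le x)\ge\Pr(Y_{\bl}\le x)\quad\text{for all }|x|>\xhat .
\]
\end{theorem}

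As in \cite{H}, the thresholds enter the proofs only through the shape of the densities beyond them. The densities of \eqref{eq:famrel} are nondecreasing below $\xlo$ and nonincreasing above $\xup$. Those of \eqref{eq:famabs} are convex on $(-\infty,-\xhat)$ and on $(\xhat,\infty)$. We need these facts only when $\bnu$ has no zero entries; Appendix~\ref{sec:tail} records the routine check.

\section{Application to trace estimation}

Hallman's extremal matrix \cite[Sec.~5]{H} is read off from Theorem~\ref{thm:abs} as follows.

\begin{corollary}
Let $\mat{A}\ne\mat{0}$ be symmetric, put $\rho=\|\mat{A}\|_F^2/\|\mat{A}\|_2^2$, and let
\[
\mat{B}=\|\mat{A}\|_2\diag\left(\mat{I}_{\lfloor\rho\rfloor},\sqrt{\rho-\lfloor\rho\rfloor}\right).
\]
Take $\alpha=\beta=m/2$, $\ell=2\|\mat{A}\|_2/m$ and $\phi=\sqrt{2/m}\,\|\mat{A}\|_F$. Then for $\varepsilon>\xhat$,
\[
\Pr\left(|\tr_m^G(\mat{A})-\tr(\mat{A})|>\varepsilon\right)\le2\Pr\left(\tr_m^G(\mat{B})-\tr(\mat{B})>\varepsilon\right).
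\]
\end{corollary}

\begin{proof}
Any $k$ squared eigenvalues of $\mat{A}$ sum to at most $\min(k,\rho)\|\mat{A}\|_2^2$. The matrix $\mat{B}$ attains this value, has the same two norms as $\mat{A}$, and has no negative eigenvalue. Its spectrum therefore dominates those of $\mat{A}$ and $-\mat{A}$ under $\preceq_F$. Apply Theorem~\ref{thm:abs} to each and add the upper tail bounds.
\end{proof}

\section{Conclusion}

The two majorization theorems have one explanation. Along a sorted path, the partial derivatives of a smoothed tail probability are sorted too, so summation by parts gives the sign of the total derivative. With the mean fixed, one differentiates in the weights; with the variance fixed, in their squares. We have not addressed the separate question, raised in \cite{H}, of explicit values for the thresholds.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
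Pad the vectors to a common length $N$, append $N$ more zeros to each, and sort both in nonincreasing order. The first $N$ entries of each are then nonnegative and the last $N$ are nonpositive. For $k\le N$, the first condition of Definition~\ref{def:F} says that $S_k\ge0$. For $k>N$, the third condition gives $S_k=\sum_{i>k}(\mu_i^2-\lambda_i^2)$, which is nonnegative by the second and is zero for $k=2N$. Finally, delete the positions at which both vectors vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
The $Gamma(\alpha,1)$ density $p_\alpha$ satisfies $xp_\alpha(x)=\alpha p_{\alpha+1}(x)$, and $p_{\alpha+1}$ is the density of $X_i+\psi$. This gives \eqref{eq:bias}. Next put $W=Z+a\psi+b\psi'$. Integrating by parts against the density $e^{-s}$ of $\psi$, or of $\psi'$, gives
\[
a\,\E g'(W)=\E g(W)-\E g(Z+b\psi'),\qquad
b\,\E g'(W)=\E g(W)-\E g(Z+a\psi).
\]
Subtract to get \eqref{eq:exp}.
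\end{proof}

Below, a {\em ramp} on $[u,v]$ is a smooth nondecreasing function equal to $0$ on $(-\infty,u]$ and to $1$ on $[v,\infty)$. Its derivatives are bounded and vanish outside $(u,v)$. Since the $X_i$ are integrable, dominated convergence justifies each differentiation under an expectation and each limit that we take.

\subsection{Relative error majorization theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
Write $\bmu$ and $\bl$ with a common length and in nonincreasing order, omitting positions where both vanish. For $0<t<1$, the vector $\bnu=(1-t)\bmu+t\bl$ is positive, nonincreasing, and in $\qrel(r)$. For a ramp $h$, \eqref{eq:bias} gives
\[
\frac{d}{dt}\E h(Q_{\bnu})=\alpha\sum_i(\lambda_i-\mu_i)c_i,\qquad c_i:=\E h'(Q_{\bnu}+\nu_i\psi).
\]
Let $f_k$ be the density of $Q_{\bnu}+\nu_k\psi+\nu_{k+1}\psi'$. By \eqref{eq:exp},
\[
c_k-c_{k+1}=(\nu_k-\nu_{k+1})\int h''f_k=-(\nu_k-\nu_{k+1})\int h'f_k' .
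\]
If $x\ge\xup$ and $h$ is a ramp on $[x,x+\delta]$, these differences are nonnegative, so \eqref{eq:abel} gives $\E h(Q_{\bmu})\le\E h(Q_{\bl})$. If $x\le\xlo$ and $h$ is a ramp on $[x-\delta,x]$, the signs are reversed. Let $\delta\downarrow0$, noting that $Q_{\bmu}$ and $Q_{\bl}$ have no atoms.
\end{proof}

\subsection{Absolute error majorization theorem}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
Arrange $\bmu$ and $\bl$ as in Lemma~\ref{lem:sort}, and define a continuous path $\bnu=\bnu(t)$ from $\bmu$ to $\bl$ by
\[
\nu_i|\nu_i|=(1-t)\,\mu_i|\mu_i|+t\,\lambda_i|\lambda_i|,\qquad 0\le t\le1 .
\]
Since $s\mapsto s|s|$ is increasing, $\nu_1\ge\cdots\ge\nu_n$. Since $\mu_i\lambda_i\ge0$, we also have $\nu_i^2=(1-t)\mu_i^2+t\lambda_i^2$. Hence $\bnu\in\qabs(\ell,\phi)$, and for $0<t<1$ each $\nu_i$ is nonzero and smooth, with $2\nu_i\,d\nu_i/dt=\lambda_i^2-\mu_i^2$.

Let $|x|>\xhat$, and let $h$ be a ramp on $[x,x+\delta]$, with $\delta$ so small that this interval lies in $(-\infty,-\xhat)$ or in $(\xhat,\infty)$. Write $Y=Y_{\bnu}=\sum_i\nu_i(X_i-\alpha)$ and $c_i:=\E h''(Y+\nu_i\psi)$. By \eqref{eq:bias}, and then \eqref{eq:exp} with $b=0$,
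\[
\frac{\partial}{\partial\nu_i}\E h(Y)=\E[(X_i-\alpha)h'(Y)]
=\alpha\,\E\left[h'(Y+\nu_i\psi)-h'(Y)\right]=\alpha\nu_ic_i .
\]
The chain rule and \eqref{eq:abel} now give
\begin{equation}\label{eq:main}
\frac{d}{dt}\E h(Y)=\frac\alpha2\sum_{i=1}^n(\lambda_i^2-\mu_i^2)c_i
=\frac\alpha2\sum_{k=1}^{n-1}S_k\,(c_k-c_{k+1}).
\end{equation}
The variable $Y+\nu_k\psi+\nu_{k+1}\psi'$ is of the form \eqref{eq:famabs}, so its density $f_k$ is convex on $[x,x+\delta]$. By \eqref{eq:exp} and two integrations by parts,
\[
c_k-c_{k+1}=(\nu_k-\nu_{k+1})\int_x^{x+\delta}h'''f_k
=(\nu_k-\nu_{k+1})\int_x^{x+\delta}h'\,d(f_k')\ \ge\ 0 .
\]
Every term in the last sum of \eqref{eq:main} is thus nonnegative, and so $\E h(Y_{\bmu})\le\E h(Y_{\bl})$. Letting $\delta\downarrow0$ gives $\Pr(Y_{\bmu}>x)\le\Pr(Y_{\bl}>x)$.
\end{proof}

\subsection{The tail regions}\label{sec:tail}

We check the facts stated after Theorem~\ref{thm:abs}. The proofs in \cite{H} rely on them as well, and treat the convexity as immediate from the definition of $\xhat$.

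Let $f$ be the density of \eqref{eq:famrel} or \eqref{eq:famabs}, where $\bnu$ has no zero entries. It is the convolution of an integrable function with the Lipschitz density of $\nu_j\psi+\nu_k\psi'$, so it is $C^1$ and tends to $0$ at $\pm\infty$. If $f'(y)>0$, then $f$ has a mode (a positive local maximum) to the right of $y$. If $f'(y)<0$, it has one to the left. This gives the claim for \eqref{eq:famrel}.

For \eqref{eq:famabs}, $f$ has no inflection point in $(\xhat,\infty)$, so it is convex throughout that interval or concave throughout.\footnote{No irregular behavior can interfere, since $f$ is $C^1$ and is real analytic except at one point. Indeed, before centering, the variable equals $TV$, where $T=\sum_iX_i+\psi+\psi'$ has shape $\gamma=n\alpha+2$ and is independent of $V$. Its density at $y\ne0$ is $|y|^{\gamma-1}\,\E[\,|V|^{-\gamma}e^{-y/V};\,yV>0\,]/\Gamma(\gamma)$. This representation is used for positive weights in \cite{Yu}.} A nonnegative concave function on a half-line that tends to $0$ is identically zero, so $f$ is convex there in either case. Replacing $\bnu$ by $-\bnu$ preserves $\qabs(\ell,\phi)$ and reflects $f$, which gives convexity on $(-\infty,-\xhat)$.

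\end{document}
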